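# Learning from a Learner with an Unknown Improvement Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that recover a reward by watching an agent learn usually start from a model of its update rule. We show that this rule can be left unknown. We consider finite Markov decision processes with at least three actions. The learner's update at each state is an arbitrary function of its policy at that state and of its current value function. Suppose that the updates are known on an open set of policies, and that the policy at every state affects the update at some other state.

If values include an entropy bonus, we prove that the updates determine the reward up to scale and shaping, as well as the optimal policy. This holds even when the dynamics, discount factor and temperature are unknown. Without the bonus, the updates of an improving learner determine the optimal policies under a connectivity condition.

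We then give an algorithm that recovers the reward from the trajectories of a single noisy learner, given the discount factor. It requires quantitative versions of these conditions, and a mean update that is Lipschitz in the local policy and strongly monotone in the local Q-values. Its cost is polynomial for any fixed number of actions. It knows neither the rule nor the noise law, and the learner need never approach optimality.

## 1. Introduction

Ines often has lunch at a market stall, where she usually orders soup. Her colleague Tomas wonders whether she likes the soup or orders it out of habit. Counting her orders cannot settle this, since taste and habit give the same counts. But her routine fluctuates, and Tomas notices that after a week in which she happened to order more soup, she goes to the market less often. He concludes that she would be better off with another dish. *Can this reasoning recover an entire reward function, without a model of how decisions are made?*

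Jacq et al. (2019) introduced Learning from a Learner (LfL), a form of inverse reinforcement learning (IRL) in which an *observer* infers a reward from the successive policies of a *learner*. They proved that one step of soft policy iteration reveals the reward up to shaping, given the dynamics, discount factor and temperature. Their experiments suggested that the learner's exact algorithm matters little, and they left the general problem open.

There is a serious obstacle. If the map from rewards to behaviour is unrestricted, any reward explains any behaviour (Armstrong & Mindermann, 2018). We show that one structural restriction suffices to remove this obstacle: the policy at other states may enter the update at a state only through the value function. The observer can then read the preferences at one state from the learner's reactions at the others.

Our first contribution is an exact identification theorem for learners that evaluate their policy with an entropy bonus (Theorem 1). Assume that there are at least three actions, that the updates are known on some open set of policies, and that each state affects the update at another. Then the reward is determined up to scale and shaping. The rule may be discontinuous, may differ between states, and need not improve the policy. No part of the environment has to be known.

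Our second contribution treats ordinary value functions (Theorem 2). Under the same assumptions and a connectivity condition, the updates of an improving learner determine the sign of every advantage of every policy, and hence the optimal policies. With known dynamics and discount factor, they determine the reward up to scale and shaping.

Our third contribution is an algorithm that works from the trajectories of one learner and a known discount factor (Theorem 4). Here the rule must be local, Lipschitz in the policy and strongly monotone in the Q-values. The updates must carry smooth noise, and the conditions above must hold with a margin. For a fixed number of actions, polynomially many updates give the observer a near-optimal policy, even if the learner stays far from optimal forever.

## 2. Problem setting

There are $n\ge2$ states and $m\ge3$ actions. A *task* $\mathcal M=(P,\gamma,r,\alpha)$ consists of a transition kernel, a discount factor $\gamma\in[0,1)$, a reward and a temperature $\alpha\ge0$. Let $\Pi$ be the set of policies with positive probabilities. Subscripts select a state, so that $\pi_s=\pi(\cdot|s)$ and $P_s$ is the $m\times n$ transition matrix at $s$. With $\mathcal H$ the Shannon entropy, values and advantages are defined by
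$$Q_s^\pi=r_s+\gamma P_sV^\pi,\qquad V^\pi(s)=\langle\pi_s,Q^\pi_s\rangle+\alpha\mathcal H(\pi_s),\qquad A_s^\pi=Q^\pi_s-V^\pi(s)\mathbf 1 .$$

The shaping operator $(\mathrm{sh}\,f)_s=f(s)\mathbf 1-\gamma P_sf$ is injective. We write $\mathrm{Sh}$ for its range (Ng et al., 1999). The advantage $A^\pi=r-\mathrm{sh}\,V^\pi$ is the unique element of $r+\mathrm{Sh}$ satisfying
$$\langle\pi_s,A^\pi_s\rangle=-\alpha\mathcal H(\pi_s)\quad\text{for all }s.\tag{1}$$

Let $Z\subset\mathbb R^m$ be the space of zero-sum vectors, and $C$ the orthogonal projection onto it. With $N^\pi=(I-\gamma P^\pi)^{-1}$, set
$$q_s^\pi=CQ_s^\pi,\qquad g_s^\pi=q_s^\pi-\alpha C\ln\pi_s,\qquad b^\pi_{st}=\gamma\, CP_sN^\pi e_t .$$
The vector $g_s$ is the direction in which $\pi_s$ should move to increase the value. The vector $b_{st}$ compares the actions at $s$ by their discounted number of future visits to $t$.

We often omit the superscript $\pi$. All these quantities are real-analytic on $\Pi$, so each is either identically zero or nonzero almost everywhere. Vector norms are Euclidean. We write $x\wedge y=xy^\top-yx^\top$, with norm $|x\wedge y|^2=|x|^2|y|^2-\langle x,y\rangle^2$.

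## 3. Value-based improvements

Fix a nonempty open set $O\subset\Pi$. The learner's *response* $F_s(\pi)$ describes its update at state $s$ when its current policy is $\pi\in O$. It can be the next action distribution at $s$, the mean or law of that distribution, or any other statistic.

**Definition 1.** A task *explains* $F$ if there are functions $U_s$ such that
$$F_s(\pi)=U_s(\pi_s,V^\pi)\qquad\text{for all }s\text{ and all }\pi\in O .$$
The response is *local* if it has the more special form $F_s(\pi)=U_s(\pi_s,q_s^\pi)$.

No regularity is required of $U_s$. Greedy, soft and conservative policy iteration with fixed parameters are local. So is policy mirror descent with any mirror map. These rules remain local after adding action biases or critic noise with a fixed law. Tabular softmax policy gradient is local, whatever its step sizes, if $F_s$ is the direction of the logit increment at $s$. Tree search that maximizes over actions and uses $V^\pi$ at its leaves is generally not local, but satisfies Definition 1.

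A learner that ignores its values reveals nothing. The following condition excludes this, and involves only the observed response.

**Definition 2.** A state $t$ is *exposed* if, for a non-null set of $\pi\in O$, some $F_s$ with $s\ne t$ is not locally constant at $\pi$ as a function of $\pi_t$.

For continuously differentiable $F$, this says that some derivative $\partial F_s/\partial\pi_t$ with $s\neq t$ is nonzero somewhere. Exactly greedy updates generally fail the condition. For injective rules, it reduces to a property of the task. Call $t$ *steerable* if $b_{st}\not\equiv0$ for some $s\ne t$, meaning that a choice made elsewhere affects the visits to $t$.

**Proposition 1 (Exposure).** *Let $F$ be a local response for $\mathcal M$.*

1. *If every $U_s(p,\cdot)$ is injective, then $t$ is exposed if and only if it is steerable and $g_t\not\equiv0$. The last condition always holds when $\alpha>0$.*
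2. *If $t$ is not steerable, then $F$ remains a local response after any change of $r_t$.*

*Proof.* See Appendix A. □

Some variation in the observed policies is also necessary. A finite run whose distributions $\pi_{k,s}$ are distinct at each state can be fitted to any task, by defining $U_s$ at the visited points.

Noise can supply the missing variation. Suppose that the conditional mean of $\pi_{k+1}$ given the past is a continuous function $F(\pi_k)$, and that the run enters every open subset of $O$ infinitely often. By the martingale strong law, the average of $\pi_{k+1}-F(\pi_k)$ over the visits to each rational ball in $O$ tends to zero. One run then determines $F$ on $O$ almost surely. Soft policy iteration with independent Gaussian errors on its Q-values is an example.

## 4. Recovering rewards from unknown improvements

In this section, primes refer to a second task $\mathcal M'$ on the same states and actions.

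### 4.1. What all explanations share

The distribution $\pi_t$ affects the whole value function through the single number $V^\pi(t)$. The other states can react only to this number, so their reactions reveal its level sets.

**Lemma 1 (Alignment).** *If $\mathcal M$ and $\mathcal M'$ both explain $F$ and $t$ is exposed, then $g_t\not\equiv0$, $g'_t\not\equiv0$, and $g_t\wedge g'_t=0$ on all of $\Pi$.*

*Proof.* See Appendix A. □

### 4.2. Inverting improvements of soft values

**Theorem 1 (Inversion with an unknown rule).** *Let $m\ge3$. Suppose that a task $\mathcal M$ with $\alpha>0$ explains $F$ on a nonempty open set, and that every state is exposed. Then a task $\mathcal M'=(P',\gamma',r',\alpha')$ explains $F$ if and only if*
$$\alpha'>0,\qquad \mathrm{Sh}'=\mathrm{Sh},\qquad \frac{r'}{\alpha'}-\frac r\alpha\in\mathrm{Sh}.$$
*In that case $A'^\pi/\alpha'=A^\pi/\alpha$ for every policy, and the two tasks have the same optimal policy.*

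*Proof.* See Appendix B. □

The observer therefore needs to see no reward and no transition. The response alone determines which transformations count as shaping, and it determines the reward up to those transformations and a positive scale.

Three actions are needed. With two, $\pi\mapsto V'^\pi$ is a local diffeomorphism wherever all the $g'_t$ are nonzero, by Eq. (3) in the appendix. Near such a policy, $\mathcal M'$ explains every response.

### 4.3. Inverting improvements of ordinary values

When $\alpha=0$, the relative scales of different states must come from their interactions. Define the *turning graph* of $\mathcal M$ by drawing an edge $t\to u$, for $t\ne u$, when $g_t\wedge b_{tu}\not\equiv0$. Along such an edge, a change in the value of $u$ turns the direction of improvement at $t$.

The rewards $r$ and $-r$ now explain the same responses. We resolve the sign with a state-by-state form of the LfL assumption. Say that $F$ is *improving* for a task if $F_s(\pi)$ is the mean next policy at $s$ and $\langle F_s(\pi)-\pi_s,q^\pi_s\rangle>0$ whenever $q_s^\pi\neq0$.

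**Theorem 2 (Inversion without regularization).** *Let $m\ge3$. Suppose that $\mathcal M$ and $\mathcal M'$ both explain $F$ on a nonempty open set, that $\alpha=0$, and that every state is exposed. Then $\alpha'=0$, and the following hold.*

*(a) If $(P',\gamma')=(P,\gamma)$ and the turning graph of $\mathcal M$ is connected as an undirected graph, then $r'-cr\in\mathrm{Sh}$ for a constant $c\ne0$.*

*(b) If the turning graph of $\mathcal M$ is strongly connected, then for arbitrary $(P',\gamma')$ there are constants $c_t\ne0$ such that*
$$\det(I-\gamma'P'^\pi)\,A'^\pi_t=c_t\det(I-\gamma P^\pi)\,A^\pi_t\qquad\text{for all }t\text{ and all policies }\pi .$$

*In either case, if $F$ is improving for both tasks, the constants are positive and the two tasks have the same optimal policies.*

*Proof.* See Appendix B. □

For almost every reward, the graph depends only on $(P,\gamma)$. Indeed, for fixed $\pi$, the linear map $r\mapsto g^\pi$ has kernel $\mathrm{Sh}$, and is therefore onto $Z^n$. Since $\dim Z\ge2$, the equation $g^\pi_t\wedge b^\pi_{tu}=0$ defines a proper subspace of rewards whenever $b^\pi_{tu}\neq0$. Outside finitely many proper subspaces, $t\to u$ thus holds exactly when $b_{tu}\not\equiv0$.

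## 5. Learning from noisy trajectories

The preceding proofs use analytic continuation, which gives no sample bound. We now show that recovery is stable and can be computed from one finite run. From here on the observer knows $\gamma$, and it estimates $P$ and the policies.

### 5.1. Assumptions

We first remove shaping and scale. Replacing $r$ by the unregularized advantage of the uniform policy leaves every $q^\pi$ unchanged and gives $r\in Z^n$. A positive scale can be absorbed in the rule. We therefore take
$$\theta=(r,\alpha)\in\Theta:=Z^n\times\mathbb R,\qquad|\theta|=1 .$$
The formulas of Section 2 define $q^\pi_s(x)$ and $g^\pi_s(x)$ for every $x\in\Theta$, linearly in $x$. Without an argument, they refer to $\theta$.

One number $L\ge\max\{n,m,1/(1-\gamma)\}$ will bound all problem parameters. Let $\Pi_L$ be the set of policies whose probabilities are at least $1/L$.

**Definition 3.** A probability density $\rho$ on $\Pi$ is *$L$-exciting* if:

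- **(E1)** It is continuously differentiable and supported in $\Pi_L$, and $\int|\nabla\rho|^2/\rho\le L$.
- **(E2)** On its support, $\sum_{s\ne t}|b_{st}|^2\ge1/L$ for every $t$.
- **(E3)** Either $\alpha\ge1/L$, or with $\rho$-probability at least $1/L$ the pairs $t\neq u$ with $|g_t\wedge b_{tu}|\,|g_u|\ge1/L$ form a connected undirected graph on the states.

Conditions (E2) and (E3) quantify steerability and the hypotheses of Theorems 1 and 2(a). Condition (E1) allows the noise to be confined to a ball of inverse-polynomial radius.

Let $(\pi_k)$ be adapted to a filtration $(\mathcal F_k)$. We make two assumptions on the learner.

**(H1) Unknown monotone rule.** There are maps $U_s$ such that, for all $k$ and $s$,
$$\big|\mathbb E[\pi_{k+1,s}\mid\mathcal F_k]-U_s(\pi_{k,s},q_s^{\pi_k})\big|\le\zeta .$$
For all values $p,p'$ of $\pi_s$ and $q,q'$ of $q_s^\pi$ on $\Pi_L$,
$$|U_s(p,q)-U_s(p',q)|\le L|p-p'|,\qquad\langle U_s(p,q)-U_s(p,q'),q-q'\rangle\ge|q-q'|^2/L .$$

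**(H2) Unknown noise.** For every $k\ge1$, the conditional law of $\pi_k$ given $\mathcal F_{k-1}$ has an $L$-exciting density.

The tolerance $\zeta$ allows a small misspecification. The noise law may depend on the whole past. We assume no stationarity, mixing or convergence.

### 5.2. Stability

An unknown rule could conceivably compensate for a wrong reward. The next result bounds how well any rule can do so.

**Theorem 3 (Stability).** *There is an absolute constant $\kappa_0$ with the following property. Let $m\ge3$ and let $\rho$ be $L$-exciting. For every unit vector $\phi\in\Theta$ and all continuous maps $f_s:\mathbb R^{2m}\to\mathbb R^m$,*
$$\mathbb E_{\pi\sim\rho}\sum_s\big|q_s^\pi(\theta)-f_s\big(\pi_s,q_s^\pi(\phi)\big)\big|^2\ \ge\ L^{-\kappa_0}\big(1-\langle\phi,\theta\rangle^2\big).$$

*Proof.* See Appendix C. □

### 5.3. Learning the reward

Given a candidate $\phi$, we group the updates at state $s$ that have nearly the same $(\pi_s,q_s(\phi))$. If $\phi$ is correct, the updates in a group have nearly the same mean. If $\phi$ is far from $\pm\theta$, Theorem 3 shows that the true Q-values still vary within the groups. By monotonicity, the updates follow this variation, which tells us how to correct $\phi$.

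We form the groups with tent functions of width $h$:
$$\psi_j(z)=\prod_{i=1}^{2m}\max\{0,\,1-|z_i/h-j_i|\},\qquad j\in\mathbb Z^{2m}.$$
These sum to one. Let $\Phi_{ks}$ be the linear map $x\mapsto q_s^{\pi_k}(x)$ on $\Theta$, and define
$$\omega_{ksj}=\psi_j(\pi_{k,s},\Phi_{ks}\phi),\qquad\bar\Phi_{sj}=\frac{\sum_{k\le K}\omega_{ksj}\Phi_{ks}}{\sum_{k\le K}\omega_{ksj}},$$
$$G(\phi)=\frac1K\sum_{s,j}\sum_{k=1}^K\omega_{ksj}\,(\Phi_{ks}-\bar\Phi_{sj})^\top\pi_{k+1,s}.\tag{2}$$
For an empty cell we set $\bar\Phi_{sj}=0$. Let $\hat G$ be the same expression computed from estimated policies and an estimated kernel.

> **Algorithm 1** Recovering the reward under an unknown rule
>
> **input** policies $\hat\pi_1,\dots,\hat\pi_{K+1}$, kernel $\hat P$, discount factor $\gamma$, width $h$
>
> 1. Set $\phi\leftarrow\hat G(0)/|\hat G(0)|$.
> 2. Repeat $\lceil h^{-2}\rceil$ times: $\ \phi\leftarrow\big(\phi+h\hat G(\phi)\big)\big/\big|\phi+h\hat G(\phi)\big|$.
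>
> **output** $\phi=(\hat r,\hat\alpha)$

**Theorem 4 (Recovery from one run).** *There is an absolute constant $\kappa$ with the following property. Let $m\ge3$ and $\varepsilon,\delta\in(0,1)$, and take*
$$h=(\varepsilon/L)^\kappa,\qquad\zeta\le h^2,\qquad K\ge h^{-10m}\ln(2/\delta).$$
*Assume (H1) and (H2). With probability at least $1-\delta$, for all input policies and kernels whose entries are within $\zeta$ of the true ones, Algorithm 1 returns $\phi$ with*
$$|\phi-\theta|\le\varepsilon .$$
*It uses a number of operations polynomial in $K$. Every optimal policy of $(\hat P,\gamma,\hat r,\max\{\hat\alpha,0\})$ is then within $4(1+\ln m)\varepsilon/(1-\gamma)$ of optimal for the true task, at every state.*

*Proof.* See Appendix D. □

The estimates may depend arbitrarily on the run, so they can come from the learner's own trajectories. Suppose that each policy is followed until every state has been visited a sufficiently large constant multiple of $L\zeta^{-2}\ln(KL/\delta)$ times. By Chernoff–Hoeffding bounds, empirical frequencies then give the required accuracy, with additional failure probability at most $\delta$.

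## 6. Example: habits in a grid world

Consider a rectangular grid with four deterministic moves and $\gamma>0$. If $s$ is a neighbour of $t$, one action at $s$ leads to $t$ and another does not. We have $N(t,t)\ge1$, and $N(u,t)\le\gamma N(t,t)$ for $u\ne t$. Two coordinates of $b_{st}$ therefore differ by at least $\gamma(1-\gamma)$, which gives
$$|b_{st}|^2\ge\gamma^2(1-\gamma)^2/2 .$$
Every state is thus steerable. When $\alpha=0$, the turning graph is strongly connected for almost every reward.

Give the learner an unknown habit $\beta\in Z^n$ and an unknown decision temperature $\lambda>0$:
$$\pi_{k+1,s}=(1-\eta)\,\mathrm{softmax}\big((q_s^{\pi_k}+\beta_s)/\lambda\big)+\eta\,\nu_{k,s}.$$
Here the $\nu_{k,s}$ are independent draws from a smooth density that has finite Fisher information and compact support in the open simplex.

First take $\eta=0$, $\lambda=\alpha$ and $\pi_1$ uniform. Direct substitution shows that the inversion formula of Jacq et al. (2019, Theorem 2) returns $r+\beta$ up to shaping. It attributes the whole habit to the reward.

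Now take $0<\eta<1$. All our assumptions hold for some finite $L$:

- Softmax is strongly monotone on bounded subsets of $Z$, which gives (H1) with $\zeta=0$.
- The conditional densities are translates of one density and stay away from the boundary, which gives (E1). The bound above gives (E2).
- Condition (E3) is immediate if $\alpha>0$. If $\alpha=0$, it holds for almost every reward, because the densities are uniformly bounded and the relevant analytic functions vanish only on a null set.

Since $q^\pi$ is bounded, a strong habit and a small $\eta$ keep the learner as close as we wish to any deterministic policy, including the worst one. The observer still recovers a near-optimal policy. Stronger habits increase $L$, and so lengthen the required observation.

## 7. Related work

The closest results are the inversion of soft policy iteration by Jacq et al. (2019) and the work of Ramponi et al. (2020), whose learner follows the policy gradient with possibly unknown step sizes. Both specify the update up to scalar parameters. In bandits, Guo et al. (2022) invert known exploration algorithms, and Petriconi et al. (2026) treat learners close to a reference sampling rule. At the other extreme, Abdel Sadek et al. (2026) show that a no-regret assumption alone does not determine the reward. Our results give identification over a nonparametric class of rules in one fixed environment.

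A single soft-optimal policy determines the reward up to shaping when the choice model is known (Magnac & Thesmar, 2002; Cao et al., 2021). Armstrong & Mindermann (2018) show that some assumption on the planner is unavoidable, and Shah et al. (2019) study learning the planner from many tasks. Definition 1 restricts the information that the planner uses and leaves its functional form free. For equal discount factors, the condition $\mathrm{Sh}'=\mathrm{Sh}$ in Theorem 1 is the equivalence of kernels that Batra (2026) obtains from the optimal actions for all rewards. Here it is determined by the updates for one reward.

Several of our tools come from elsewhere. The fact that changing the policy at one state moves the value function along a line is the line theorem of Dadashi et al. (2019). Reading an index from ratios of derivatives goes back to separability theory (Leontief, 1947), and our integration by parts is that of average derivative estimation (Härdle & Stoker, 1989). Theorem 2(b) is analogous to projective reconstruction from several views (Hartley & Schaffalitzky, 2009).

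Algorithm 1 follows the idea of the Isotron (Kalai & Sastry, 2009; Kakade et al., 2011), whose guarantees concern prediction under an unknown monotone link. Recovering the index itself requires more. In preference learning with an unknown link, Kallus (2025) obtains rates for one of his estimators by assuming a margin condition that compares nonlinear and linear prediction of the true index. Theorem 3 derives an inequality of this kind from the Bellman equation.

## 8. Conclusion

A learner that improves from its own value function can reveal its reward while its rule stays unknown. The evidence about each state lies in the updates at the other states, where a local habit matters only through its effect on value. Under the exposure and connectivity conditions above, this gives exact identification. For noisy monotone local rules, it also gives an algorithm that works from a single run.

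The results are tabular. They do not cover parameters shared between states, or critics with persistent internal state such as Q-learning. The bound of Theorem 4 is exponential in the number of actions, its exponents are not optimized, and $L$ can be very large for nearly deterministic learners. We have not proved a finite-sample guarantee for an unknown discount factor.

## Appendix A. Exposure and alignment

Let $\partial_{t,v}$ denote differentiation with respect to $\pi_t$ in the direction $v\in Z$. Differentiating the Bellman equation gives $\partial_{t,v}V=\langle g_t,v\rangle e_t+\gamma P^\pi\partial_{t,v}V$. Hence
$$\partial_{t,v}V=\langle g_t,v\rangle Ne_t,\qquad\partial_{t,v}q_s=\langle g_t,v\rangle b_{st},\qquad\partial_{t,v}g_s=\langle g_t,v\rangle b_{st}-\alpha\mathbf 1_{\{s=t\}}D_tv,\tag{3}$$
where $D_t=C\,\mathrm{diag}(1/\pi_t)$. As an operator on $Z$, $D_t$ is symmetric and satisfies $D_t\succeq I$.

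**Proof of Proposition 1.** (1) Suppose that $b_{st}\not\equiv0$ for some $s\neq t$ and that $g_t\not\equiv0$. Both are then nonzero almost everywhere. At such a point, $q_s$ has a nonzero derivative in $\pi_t$ by (3). By injectivity, $F_s$ is not locally constant in $\pi_t$.

If either condition fails, (3) shows that no $q_s$ with $s\ne t$ depends on $\pi_t$, so $t$ is not exposed. Finally, if $\alpha>0$, then $g_t$ is unbounded on $\Pi$, because $q_t$ is bounded.

(2) Add $y\in\mathbb R^m$ to $r_t$. The value changes by $\langle\pi_t,y\rangle Ne_t$, so
$$q'_s-q_s=\mathbf 1_{\{s=t\}}Cy+\langle\pi_t,y\rangle b_{st}.$$
This vanishes for $s\ne t$. For $u\ne t$ we also have $\partial_{u,v}(Ne_t)=\langle b_{ut},v\rangle Ne_u=0$, so $b_{tt}$ depends only on $\pi_t$. Thus each $q_s$ is a function of $(\pi_s,q'_s)$. □

**Proof of Lemma 1.** If $g_t\equiv0$, then $V$ does not depend on $\pi_t$, which contradicts exposure. The same applies to $g'_t$.

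Fix the policy outside $t$. Given $V(t)$, the Bellman equations at the other states form an invertible linear system that does not involve $\pi_t$. For $s\ne t$, the response $F_s$ is therefore a function of $V(t)$ alone. In the same way, it is a function of $V'(t)$ alone.

By (3), the gradients of these two numbers in $\pi_t$ are $N(t,t)g_t$ and $N'(t,t)g'_t$, with positive coefficients. At a point of $O$ where $g_t\wedge g'_t\ne0$, we can therefore take $V(t)$ and $V'(t)$ as the first two local coordinates for $\pi_t$. On a coordinate box, $F_s$ depends only on the first coordinate and also only on the second. It is thus constant on the box.

If $g_t\wedge g_t'\not\equiv0$, this argument applies at almost every point of $O$, by analyticity. That contradicts exposure. □

## Appendix B. Exact identification

By Lemma 1, there is a dense open subset of $\Pi$ on which, for every $t$, we have $g_t\ne0$ and $g'_t=\sigma_tg_t$ with $\sigma_t$ smooth and nonzero.

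At a point of this set, choose a nonzero $v\in Z$ orthogonal to $g_t$. This is possible because $m\ge3$. Differentiating $g_t'=\sigma_tg_t$ with (3) gives
$$-\alpha'D_tv=(\partial_{t,v}\sigma_t)\,g_t-\sigma_t\alpha D_tv .$$
Take the inner product with $v$. Since $\langle v,D_tv\rangle>0$,
$$\alpha'=\sigma_t\,\alpha.\tag{4}$$

**Proof of Theorem 1.** Suppose that $\mathcal M'$ explains $F$. By (4), $\alpha'\ne0$, so $\alpha'>0$. Moreover $g'/\alpha'=g/\alpha$ on a dense set, and hence on $\Pi$. It follows that $q'/\alpha'=q/\alpha$. Since $CA_s=q_s$, Eq. (1) gives $A'^\pi/\alpha'=A^\pi/\alpha$ for all $\pi$.

At a policy where all the $g_t$ are nonzero, $\pi\mapsto V^\pi$ is a submersion by (3). Its image therefore contains an open subset of $\mathbb R^n$. Consequently, the affine hull of $\{A^\pi/\alpha:\pi\in\Pi\}$ is $r/\alpha+\mathrm{Sh}$. The same argument applies to $\mathcal M'$, so
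$$r/\alpha+\mathrm{Sh}=r'/\alpha'+\mathrm{Sh}'.$$
This is the stated condition.

Conversely, assume that condition. The uniqueness in (1) gives $A'^\pi/\alpha'=A^\pi/\alpha$. Since $\mathrm{sh}$ is injective, $V^\pi$ is a fixed function of $A^\pi$, and hence of $V'^\pi$. So $\mathcal M'$ explains $F$.

Finally, the optimal policy is the unique solution of $A^\pi/\alpha=\ln\pi$, and this equation is common to both tasks. □

**Proof of Theorem 2.** Eq. (4) gives $\alpha'=0$. In both tasks we then have $g_t=q_t$ and $A_t=g_t-\langle\pi_t,g_t\rangle\mathbf 1$.

*Part (a).* The two tasks share the vectors $b_{tu}$. For $u\ne t$, Eq. (3) gives
$$0=\partial_{u,v}(g_t\wedge g'_t)=(\sigma_u-\sigma_t)\,\langle g_u,v\rangle\;g_t\wedge b_{tu}.$$
Choose $\pi$ in the dense open set above so that $g_t\wedge b_{tu}\ne0$ for every edge. By connectivity, all the $\sigma_t(\pi)$ equal one number $c\ne0$. Hence $A'^\pi=cA^\pi$, and so $r'-cr\in\mathrm{Sh}$.

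*Part (b), step 1: the turning graph is complete.* For each $t$, choose an action $a_t$ with $g_t(a_t)\not\equiv0$, and consider the rational map $\ell_t=g_t/g_t(a_t)$. For $u\ne t$,
$$\partial_{u,v}\ell_t=\langle g_u,v\rangle\,\frac{g_t(a_t)\,b_{tu}-b_{tu}(a_t)\,g_t}{g_t(a_t)^2}.$$
Since $g_u\not\equiv0$, we have $t\to u$ if and only if $\ell_t$ depends on $\pi_u$.

Suppose that $t\to u\to u'$ with $u'\ne t$. Some coordinate of $\ell_t$ has a gradient in $\pi_u$ equal to $g_u$ times a nonzero rational function. If $\ell_t$ did not depend on $\pi_{u'}$, neither would this gradient, and so neither would $\ell_u$. This contradicts $u\to u'$. The graph is therefore transitive. Being strongly connected, it is complete.

*Step 2: a polynomial representation.* Let $\Delta=\det(I-\gamma P^\pi)$, which is positive for every policy. The Schur complement formula gives
$$\Delta\,A_t(a)=\det\begin{pmatrix}I-\gamma P^\pi&r^\pi\\ e_t^\top-\gamma P(\cdot|t,a)&r(t,a)\end{pmatrix}.$$
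Each block $\pi_u$ enters one row, affinely. In affine coordinates on $\Pi$, the entries of $\Delta A_t$ are thus polynomials of degree at most one in each block. The same holds for $\Delta'A'_t$.

*Step 3: these entries have no common factor.* Suppose that $\Delta A_t$ or $\Delta'A'_t$ equals $fw$, where $f$ is a nonconstant polynomial and $w$ is a polynomial vector. Lemma 1 gives $Cw\not\equiv0$. The polynomial $f$ involves some block $\pi_u$. Degrees in this block add under multiplication, so $w$ does not involve $\pi_u$.

If $u=t$, the identity $\langle\pi_t,w\rangle=0$ for all $\pi_t$ forces $w=0$, a contradiction. If $u\ne t$, Lemma 1 gives $\ell_t=Cw/(Cw)(a_t)$. Then $\ell_t$ does not depend on $\pi_u$, which contradicts step 1.

*Step 4: conclusion.* By Lemma 1, $\Delta'A'_t=(f_1/f_2)\Delta A_t$ for coprime nonzero polynomials $f_1,f_2$. By unique factorization, $f_2$ divides every entry of $\Delta A_t$, and $f_1$ divides every entry of $\Delta'A'_t$. Both are constant by step 3. This proves the identity, which extends to boundary policies by continuity.

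*Signs.* Choose $\pi\in O$ with all the $q_t$ nonzero. If $F$ is improving for both tasks, then $q_t$ and $q'_t$ both have a positive inner product with $F_t(\pi)-\pi_t$. The constants are therefore positive. All advantages then have the same signs in the two tasks, and a policy is optimal exactly when $A^\pi\le0$. □

## Appendix C. Proof of Theorem 3

Write $a\lesssim b$ when $a\le L^{c}b$ for an absolute constant $c$. Since $L\ge3$, this absorbs numerical constants, as well as fixed powers of $n$ and $m$.

We have $\|N\|_\infty\le L$ and $dN=\gamma N(dP^\pi)N$. On $\Pi_{2L}$, the vectors $b_{st}$ and the linear maps $x\mapsto q_s(x)$ and $x\mapsto g_s(x)$ are therefore $\lesssim1$. So are their first two derivatives in $\pi$ and their Lipschitz constants in $P$.

We need one reverse bound. For $y\in\Theta$ with temperature coordinate $y^\alpha$, and $\pi\in\Pi_L$,
$$|y|\lesssim|g^\pi(y)|+|y^\alpha|.\tag{5}$$
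By linearity and the upper bounds, it suffices to treat $y^\alpha=0$. In that case $|A^\pi(y)|\lesssim|g^\pi(y)|$ by (1). The reward $y$ belongs to $Z^n$ and differs from $A^\pi(y)$ by a shaping. By the uniqueness in (1), $y$ is the advantage of the uniform policy for the reward $A^\pi(y)$. Hence $|y|\lesssim|A^\pi(y)|$, which proves (5).

Set $x=\phi-\langle\phi,\theta\rangle\theta$, so that $|x|^2=1-\langle\phi,\theta\rangle^2$. We may assume $x\ne0$. By uniform approximation on compact sets, we may also assume that the $f_s$ are smooth. Define
$$R_s=q_s-f_s(\pi_s,q_s(\phi)),\qquad W=\mathbb E\sum_s|R_s|^2,\qquad w_t=g_t\wedge g_t(\phi)=g_t\wedge g_t(x).$$
The collection $w=(w_t)_t$ and its first two derivatives are $\lesssim|x|$.

**Step 1: the residual controls $w$.** Fix $t$ and consider the vector field
$$X=w_t\,g_t(\phi)=|g_t(\phi)|^2g_t-\langle g_t,g_t(\phi)\rangle g_t(\phi)\in Z .$$
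It satisfies $\langle X,g_t(\phi)\rangle=0$ and $\langle X,g_t\rangle=|w_t|^2$. Both $X$ and its derivative are $\lesssim|x|$.

For $s\ne t$, Eq. (3) shows that $\partial_{t,X}$ annihilates both arguments of $f_s$. Hence $\partial_{t,X}R_s=|w_t|^2b_{st}$. Using (E2) and integrating by parts in $\pi_t$,
$$\frac1L\,\mathbb E|w_t|^2\le\sum_{s\ne t}\mathbb E\langle b_{st},\partial_{t,X}R_s\rangle=-\sum_{s\ne t}\sum_a\int R_s(a)\,\mathrm{div}_t\big(\rho\,b_{st}(a)X\big).$$
There is no boundary term, because $\rho$ has compact support. The right side is $\lesssim|x|\sum_s\mathbb E\big[|R_s|(1+|\nabla\rho|/\rho)\big]$. Cauchy–Schwarz and (E1), summed over $t$, give
$$\mathbb E|w|^2\lesssim|x|\sqrt W.\tag{6}$$

**Step 2: $w$ controls its derivative.** For each scalar entry $\chi$ of $w$, integration by parts gives
$$\mathbb E|\nabla\chi|^2=-\mathbb E\big[\chi\,\big(\mathrm{div}\nabla\chi+\langle\nabla\chi,\nabla\rho/\rho\rangle\big)\big]\lesssim|x|\,(\mathbb E\chi^2)^{1/2}.$$
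Put $E=|w|+|\nabla w|$. Since also $|w|\lesssim|x|$, we obtain
$$\mathbb E[E^2]\lesssim|x|\,(\mathbb E|w|^2)^{1/2}.\tag{7}$$

**Step 3: $w$ and its derivative control $x$.** Fix $\pi\in\Pi_L$. Eq. (3) gives
$$\partial_{t,v}w_t=-\,b_{tt}\wedge(w_tv)-(D_tv)\wedge g_t(\alpha x-x^\alpha\theta).$$
Since $\dim Z\ge2$, we can choose $v$ so that $D_tv$ is a unit vector of $Z$ orthogonal to $g_t(\alpha x-x^\alpha\theta)$. Then $|v|\le1$, and so $|g_t(\alpha x-x^\alpha\theta)|\lesssim E$ for every $t$.

The vector $\alpha x-x^\alpha\theta$ has temperature zero, so its norm is $\lesssim E$ by (5). Since $x\perp\theta$,
$$\alpha|x|\lesssim E,\qquad|x^\alpha|\lesssim E.\tag{8}$$
If $\alpha\ge1/L$, this already gives $|x|\lesssim E$.

Otherwise, suppose that the graph in (E3) is connected at $\pi$. Every state belongs to one of its pairs, so $|g_t|\gtrsim1$ for all $t$. Decompose $g_t(x)=\sigma_tg_t+y_t$ with $y_t\perp g_t$. Then $|\sigma_t|\lesssim|x|$ and $|y_t|=|w_t|/|g_t|\lesssim E$. For $u\ne t$ and $v=g_u/|g_u|$, Eq. (3) gives
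$$\partial_{u,v}w_t=(\sigma_u-\sigma_t)\,|g_u|\;g_t\wedge b_{tu}+|g_u|\;b_{tu}\wedge y_t .$$
Thus $|\sigma_u-\sigma_t|\lesssim E$ on every pair of the graph.

Let $\sigma$ be any one of the $\sigma_t$. Summing along paths gives $|g(x-\sigma\theta)|\lesssim E$. By (8), the temperature of $x-\sigma\theta$ is also $\lesssim E$ in absolute value. Eq. (5) now yields $|x|\le|x-\sigma\theta|\lesssim E$.

In both cases, $|x|\lesssim E$ with probability at least $1/L$, so $|x|^2\lesssim\mathbb E[E^2]$. By (7), $|x|^2\lesssim\mathbb E|w|^2$. By (6), $|x|^2\lesssim W$. □

## Appendix D. Proof of Theorem 4

The constants hidden in $\lesssim$ do not depend on $h$. By choosing $\kappa$ large, we may therefore assume that $h$ is smaller than any fixed power of $1/L$ that appears below. Write
$$q_{ks}=\Phi_{ks}\theta,\qquad\bar q_{sj}=\bar\Phi_{sj}\theta,\qquad\xi_{ks}=\pi_{k+1,s}-\mathbb E[\pi_{k+1,s}\mid\mathcal F_k].$$
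For $|\phi|\le1$, the arguments of the tent functions are $\lesssim1$. Only a fixed set of at most $h^{-4m}$ cells $(s,j)$ can thus receive positive weight.

**Step 1: concentration.** For each such cell, consider the averages over $k\le K$ of
$$\omega_{ksj}\,\xi_{ks}(a),\qquad\omega_{ksj}\langle q_{ks},\xi_{ks}\rangle,\qquad\omega_{ksj}\chi_{ks}-\mathbb E[\omega_{ksj}\chi_{ks}\mid\mathcal F_{k-1}],$$
where $\chi_{ks}$ is one of $1$, $q_{ks}(a)$ and $|q_{ks}|^2$. For fixed $\phi$, each is an average of martingale differences of size $\lesssim1$. Each is also Lipschitz in $\phi$, with constant $\lesssim1/h$.

Put $\tau=h^{4m+1}$, and take a $\tau h^2$-net of the unit ball of $\Theta$ with at most $(3/(\tau h^2))^{nm}$ points. The logarithm of the number of pairs of an average and a net point is $\lesssim\ln(1/h)$. On the other hand, $K\tau^2\ge h^{-4}\ln(2/\delta)$.

By Azuma's inequality and a union bound, with probability at least $1-\delta$, all the averages are at most $\tau/2$ in absolute value on the net. They are then at most $\tau$ for every $|\phi|\le1$. We work on this event. Any linear combination of these averages over the cells, with coefficients $\lesssim1$, is $\lesssim h$. This holds even if the coefficients depend on the data.

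**Step 2: $G$ points towards $\theta$.** Let $\phi$ be a unit vector or zero, and write $\mathcal O(h)$ for a quantity whose absolute value is $\lesssim h$. Clearly $|G(\phi)|\lesssim1$. Within a cell, $\Phi_{ks}\phi$ varies by $\mathcal O(h)$, so $\langle G(\phi),\phi\rangle=\mathcal O(h)$. Next,
$$\langle G(\phi),\theta\rangle=\frac1K\sum_{s,j,k}\omega_{ksj}\langle q_{ks}-\bar q_{sj},\pi_{k+1,s}\rangle .$$

In each nonempty cell, choose one of the distributions $\pi_{k,s}$ with positive weight and call it $p_{sj}$. By (H1), whenever $\omega_{ksj}>0$,
$$\pi_{k+1,s}=U_s(p_{sj},q_{ks})+\xi_{ks}+\mathcal O(h).$$
By step 1, the noise terms $\xi_{ks}$ contribute $\mathcal O(h)$ in total. For the main term in one cell, drop the indices $s,j$ and write $U_k=U_s(p_{sj},q_{ks})$. Strong monotonicity gives
$$\sum_k\omega_k\langle q_k-\bar q,U_k\rangle=\frac{\sum_{k,l}\omega_k\omega_l\langle q_k-q_l,U_k-U_l\rangle}{2\sum_k\omega_k}\ge\frac1L\sum_k\omega_k|q_k-\bar q|^2 .$$
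Hence $\langle G(\phi),\theta\rangle\ge\tilde W/L-\mathcal O(h)$, where
$$\tilde W=\frac1K\sum_{s,j,k}\omega_{ksj}|q_{ks}-\bar q_{sj}|^2 .$$

Let $\rho_k$ be the conditional density of $\pi_k$. Expand the squares, treat the realized vectors $\bar q_{sj}$ as coefficients, and apply step 1:
$$\tilde W=\frac1K\sum_k\int\sum_{s,j}\psi_j\big(\pi_s,q^\pi_s(\phi)\big)\,|q^\pi_s-\bar q_{sj}|^2\,\rho_k(\pi)\,d\pi+\mathcal O(h).$$
By convexity, the inner sum is at least $\sum_s|q^\pi_s-f_s(\pi_s,q_s^\pi(\phi))|^2$, where $f_s=\sum_j\psi_j\,\bar q_{sj}$ is continuous.

For unit $\phi$, Theorem 3 bounds each integral below by $L^{-\kappa_0}(1-\langle\phi,\theta\rangle^2)$. For $\phi=0$, the predictor depends on $\pi_s$ only. The same bound then follows by applying Theorem 3 to a unit vector orthogonal to $\theta$.

**Step 3: estimation errors.** The estimated policies lie in $\Pi_{2L}$, so $|\hat\Phi_{ks}-\Phi_{ks}|\lesssim\zeta$. The tent functions satisfy $\sum_j|\psi_j(z)-\psi_j(z')|\le2\|z-z'\|_1/h$. For each $(k,s)$, the weights therefore change by $\lesssim\zeta/h$ in total.

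With $Y_k=\pi_{k+1,s}$ and $\bar Y$ its weighted mean, a cell contributes $\sum_k\omega_k(\Phi_k-\bar\Phi)^\top(Y_k-\bar Y)$ to $KG$. This expression is continuous in the nonnegative weights. When they are not all zero, its derivative in $\omega_k$ is $(\Phi_k-\bar\Phi)^\top(Y_k-\bar Y)$, which is $\lesssim1$. For fixed weights, replacing $\Phi$ and $Y$ by their estimates changes it by $\lesssim\zeta\sum_k\omega_k$. Summing over the cells gives $|\hat G(\phi)-G(\phi)|\lesssim\zeta/h\le h$.

Steps 2 and 3 give a fixed power $\Gamma\ge1$ of $L$ such that, whenever $\phi$ is a unit vector or zero,
$$|\hat G(\phi)|\le\Gamma,\qquad|\langle\hat G(\phi),\phi\rangle|\le\Gamma h,\qquad\langle\hat G(\phi),\theta\rangle\ge\frac{1-\langle\phi,\theta\rangle^2}\Gamma-\Gamma h.\tag{9}$$

**Step 4: convergence.** Choose $\kappa$ large enough that $10\Gamma^3h\le\varepsilon^2$. By (9) at $\phi=0$, the initialization is well defined and has a positive inner product with $\theta$.

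Let $d=1-\langle\phi,\theta\rangle$ for a unit iterate, and suppose that $d\le1$. Then $1-\langle\phi,\theta\rangle^2\ge d$. Normalization moves $\phi+h\hat G(\phi)$ by at most
$$\big|\,|\phi+h\hat G(\phi)|^2-1\big|\le3\Gamma^2h^2 .$$
By (9), the next iterate satisfies
$$d^+\le(1-h/\Gamma)\,d+4\Gamma^2h^2 .$$
Since $4\Gamma^3h\le1$, the bound $d\le1$ is preserved. After $\lceil h^{-2}\rceil$ iterations,
$$d\le e^{-1/(\Gamma h)}+4\Gamma^3h\le5\Gamma^3h .$$
Therefore $|\phi-\theta|^2=2d\le\varepsilon^2$. Each iteration touches at most $4^m$ cells for each pair $(k,s)$, so the total cost is polynomial in $K$.

**Step 5: planning.** Replacing $\hat\alpha$ by $\max\{\hat\alpha,0\}$ increases neither $|\phi|$ nor $|\phi-\theta|$. For every policy, the parameter error changes the value by at most $(1+\ln m)\varepsilon/(1-\gamma)$. The kernel error changes it by at most $n\zeta(1+\ln m)/(1-\gamma)^2$, which is no larger. Applying these two bounds to the computed policy and to a true optimal policy proves the last claim. □
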